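# Minimax Optimal One-Shot Sufficient Dimension Reduction for Arbitrarily Many Heterogeneous Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a $d$-dimensional central subspace of $\mathbb R^p$ from $m$ nodes, each holding $n$ observations with its own link function and covariate distribution. The one-shot algorithm of Xu, Zhu and Fan (2022) has an error bound of order $(dp/N)^{1/2}+d^{1/2}p/n$, where $N=mn$. Firstly, we give a polynomial-time one-shot algorithm, with the same order of communication, that removes the second term for every $m$ once $n\ge Cp$. Secondly, we dispense with local eigengaps and show that the algorithm attains the minimax rate, which we determine as a function of all the eigenvalues of the averaged kernel matrix. Finally, we treat covariates with only four moments, and we prove that the term $p/n$ is unavoidable for the earlier algorithm.

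## 1 Introduction

Sufficient dimension reduction seeks a few linear combinations of the covariates that carry all their information about a response. Suppose that $N=mn$ independent observations are stored at $m$ nodes. Node $j$ holds $n$ copies of $(x_j,Y_j)\in\mathbb R^p\times\mathbb R$, and

$$F_j(Y_j\mid x_j)=F_j(Y_j\mid B_j^{\top}x_j),\qquad \mathrm{span}(B_j)\subseteq\mathrm{span}(B). \tag{1.1}$$

Here $B\in\mathbb R^{p\times d}$ has orthonormal columns and $d$ is known. The conditional distribution $F_j$, the law of $x_j$ and its covariance matrix $\Sigma_j$ are unknown and vary with $j$. The loss is $\mathrm{dist}(\widehat B,B)=\|\widehat B\widehat B^{\top}-BB^{\top}\|_F$.

Xu, Zhu and Fan (2022) run sliced inverse regression (Li, 1991) or cumulative slicing estimation (Zhu et al., 2010) at each node and average the local projection matrices. They assume $B_j=B$, the linearity condition, well-conditioned sub-Gaussian covariates, an eigengap at every node, and $n\ge Cdp$. Their main bound, proved in Sections S3–S5 of their Supplement, is

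$$\|\mathrm{dist}(\widehat B,B)\|_{\psi_1}\le C(dp/N)^{1/2}+Cd^{1/2}p/n. \tag{1.2}$$

This bound stops improving when $m$ exceeds $n/p$. For distinct $B_j$, their Section S1 gives an algorithm and simulations but no error bound. Li et al. (2025) extend one-shot aggregation to other inverse moment methods. Li et al. (2026) analyze a multi-round semiparametric method with $m$ polynomial in $n$.

The sharpest related rates come from multitask learning. Niu et al. (2024) estimate the span of the vectors $\mathrm{cov}(x_j,Y_j)$, which in general differs from $\mathrm{span}(B)$. Cai, Chakraborty and Kpotufe (2026) obtain the minimax rate in spectral norm for correctly specified linear models, under conditions that include $n\ge Cp$ and $m\le e^{cn}$. For nonlinear single-index models they allow smaller $n$, but require Gaussian covariates with a common covariance matrix, and lose logarithmic factors under additive noise.

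We obtain a spectral-norm rate of the same form, and the sharp Frobenius rate, for arbitrary links and non-Gaussian covariates with node-specific covariance matrices. There is no logarithmic factor and no upper limit on $m$. The main step is a local summary whose mean lies exactly in $\mathrm{span}(B)$ and whose error has order $n^{-1/2}$ in every direction. We do not treat the sparse regime $n<p$, which Xu et al. (2022) also study.

Several ingredients have precedents. Stefanski (1989) cancels bias with complex noise, and the moments of our weights are those of the singleton umbra in Di Nardo et al. (2008). Dereziński and Mahoney (2019) remove inversion bias with determinants. Chang and Kuchibhotla (2026) debias with high-order U-statistics. Multiplying two independent replicas follows Niu et al. (2024). Keeping a low-rank part and sketching the remainder follows Meyer et al. (2021). The two-term form of the rate goes back to Cai and Zhang (2018).

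We write $\|\cdot\|$ for the spectral norm, and $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. For a random scalar, vector or matrix, $\|X\|_{\psi_a}=\sup_{q\ge1}q^{-1/a}(E|X|^q)^{1/q}$.

## 2 When the Number of Nodes is Arbitrary

The kernel matrix at node $j$ is $\Omega_j=\Sigma_j^{-1}M_j\Sigma_j^{-1}$, where $M_j$ is one of the following.

- *Sliced inverse regression* with fixed slices $I_1,\dots,I_H$, $H\ge2$. Here $M_j=\sum_h c_{h,j}c_{h,j}^{\top}/p_{h,j}$, where $c_{h,j}=\mathrm{cov}\{x_j,1(Y_j\in I_h)\}$ and $p_{h,j}=\mathrm{pr}(Y_j\in I_h)$. Slices with $p_{h,j}=0$ are omitted.
- *Cumulative slicing.* Here $M_j=E\{c_j(Y_j)c_j(Y_j)^{\top}\}$, where $c_j(t)=\mathrm{cov}\{x_j,1(Y_j\le t)\}$.

Let $\overline\Omega=m^{-1}\sum_j\Omega_j$. In addition to (1.1), we assume the following for a known constant $L\ge2$.

**(C1)** $E(x_j\mid B_j^{\top}x_j)$ is affine in $B_j^{\top}x_j$.

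**(C2)** $L^{-1}I\preceq\Sigma_j\preceq LI$, and $\|u^{\top}(x_j-Ex_j)\|_{\psi_2}\le L$ for all unit vectors $u$.

**(C3)** $\overline\Omega$ has $d$ positive eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. For sliced inverse regression, $H\le L$ and every nonzero $p_{h,j}$ is at least $1/L$.

The eigenvalues may be arbitrarily small, and an individual node need not carry any signal. Throughout, $c$ and $C$ are positive constants that depend only on $L$.

By (C1), the columns of $\Sigma_j^{-1}\mathrm{cov}\{x_j,g(Y_j)\}$ lie in $\mathrm{span}(B)$ for every bounded vector-valued $g$ (Li, 1991). The same holds for any scalar multiple of this matrix. We use a multiple that is a polynomial in the moments, because polynomials can be estimated without bias.

Put $\ell=\lfloor n/8\rfloor$ and $K=\lfloor c_0\ell\rfloor$, where $c_0$ is a small constant. For a complex $p\times p$ matrix $S$, define polynomials $q_a$ and $\Phi$ by

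$$\frac1{\det\{I-t(I-S/L)\}}=\sum_{a\ge0}q_a(S)t^a,\qquad \Phi(S)=L^{-p}\,\mathrm{adj}(S)\sum_{a=0}^Kq_a(S),$$

where adj is the adjugate. The degree of $\Phi$ is at most $K+p-1$.

Each node forms four disjoint blocks of $2\ell$ observations. For a block $\{(x^{(i)},Y^{(i)})\}_{i\le2\ell}$ and a function $g$, write

$$z_i=\frac{x^{(2i)}-x^{(2i-1)}}{\sqrt2},\qquad v_i=\frac{g(Y^{(2i)})-g(Y^{(2i-1)})}{\sqrt2},\qquad i=1,\dots,\ell. \tag{2.1}$$

**Algorithm**

1. At node $j$, choose a transformation $g_j$ with $|g_j|\le1$. For sliced inverse regression, it is the vector of slice indicators. For cumulative slicing, proceed as follows.

   (a) Take $\ell$ responses $t_1,\dots,t_\ell$ from the first block, and set $\phi(y)=\ell^{-1/2}\{1(y\le t_1),\dots,1(y\le t_\ell)\}^{\top}$.

   (b) Apply (2.1) to the second block with $g=\phi$. Let $V$ contain the top $d$ right singular vectors of $\ell^{-1}\sum_iz_iv_i^{\top}$.

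   (c) Draw $\xi_1,\dots,\xi_d$ independently from $\mathcal N(0,I-VV^{\top})$. Replace $\xi_s$ by zero if $\sup_y|\xi_s^{\top}\phi(y)|>10$. Set
   $$g_j(y)=101^{-1/2}(V,d^{-1/2}\xi_1,\dots,d^{-1/2}\xi_d)^{\top}\phi(y).$$

2. Apply (2.1) to the third block with $g=g_j$. Independently draw $\Gamma\sim\mathrm{Gamma}(\ell+1,1)$ and angles $\vartheta_1,\dots,\vartheta_\ell$ with density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. With $w_i=2\exp(\sqrt{-1}\,\vartheta_i)$, compute
$$S=\Gamma^{-1}\sum_iw_iz_iz_i^{\top},\qquad G=\Gamma^{-1}\sum_iw_iz_iv_i^{\top},\qquad \widehat\Theta_j=\mathrm{Re}\{\Phi(S)G\}.$$
Repeat this independently on the fourth block to obtain $\widehat\Theta_j'$.

3. Send $\widehat\Theta_j$ and $\widehat\Theta_j'$ to the central node. Each node sends $2Hp$ numbers for sliced inverse regression and $4dp$ numbers for cumulative slicing.

4. With $\tau=C_0m^{1/2}$, form
$$T_j=\widehat\Theta_j\widehat\Theta_j'^{\top},\qquad \widetilde T_j=T_j\min(1,\tau/|T_j|),\qquad \widehat T=\frac1{2m}\sum_j(\widetilde T_j+\widetilde T_j^{\top}).$$

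5. Let $\widehat B$ contain the eigenvectors of $\widehat T$ for its $d$ largest eigenvalues.

The algorithm runs in polynomial time, since the $q_a$ follow from a characteristic polynomial by a linear recursion. Define

$$\rho(\lambda)=\min\Big\{1,\Big(\frac p{N\lambda}+\frac p{Nn\lambda^2}\Big)^{1/2}\Big\}.$$

**Theorem 1.** *Assume (C1)–(C3). There are constants $c_0,C_0,C$, depending only on $L$, such that for all $n\ge Cp$ and all $m\ge1$,*

$$\|\mathrm{dist}(\widehat B,B)\|_{\psi_1}\le C\Big\{\sum_{k=1}^d\rho^2(\lambda_k)\Big\}^{1/2},\qquad \big\|\,\|\widehat B\widehat B^{\top}-BB^{\top}\|\,\big\|_{\psi_1}\le C\rho(\lambda_d).$$

In the setting of (1.2), $\lambda_d$ is bounded below, so Theorem 1 gives $C(dp/N)^{1/2}$ with no second term. The theorem also covers distinct local subspaces, and signals too weak to be detected at any single node. The next result shows that pooling the data cannot improve its rate.

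**Theorem 2.** *Let $d\le\min(m,p/2)$, and fix $\lambda_1\ge\dots\ge\lambda_d>0$ with $\sum_k\lambda_k\le1/256$. For either kernel, let $\mathcal P$ be the class of models satisfying (1.1) and (C1)–(C3) in which the $k$th eigenvalue of $\overline\Omega$ is at least $\lambda_k$ for each $k$. Every estimate $\widetilde B$ based on all $N$ observations satisfies*

$$\sup_{\mathcal P}E\,\mathrm{dist}^2(\widetilde B,B)\ge c\sum_{k=1}^d\rho^2(\lambda_k),\qquad \sup_{\mathcal P}E\|\widetilde B\widetilde B^{\top}-BB^{\top}\|^2\ge c\rho^2(\lambda_d).$$

Some bound on $\sum_k\lambda_k$ is necessary, because the conditions imply $\mathrm{tr}(\overline\Omega)\le C$.

The rate $(p/N)^{1/2}$ for fixed $\lambda_d$ also survives heavy tails. We make no claim of computational efficiency for the following variant.

**Theorem 3.** *In (C2), replace the sub-Gaussian bound by $E\{u^{\top}(x_j-Ex_j)\}^4\le L$. In the Algorithm, replace $\widehat\Theta_j$ and $\widehat\Theta_j'$ by their expectations over $(w,\Gamma)$, and take $\tau=\infty$. For a suitable $c_0$, all $n\ge Cp$ and all $m\ge1$,*
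$$E\,\mathrm{dist}^2(\widehat B,B)\le Cp/(N\lambda_d^2).$$

## 3 One-Shot Averaging Revisited

The second term of (1.2) cannot be removed by a finer analysis of the earlier algorithm. Its source is the bias of misspecified least squares, which is studied by Chang et al. (2023).

**Proposition 1.** *Let $p\ge3$ and $n\ge Cp$. There is a model with identical nodes, $d=1$ and $\lambda_1\ge c$, satisfying (C1)–(C3), with the following property. If $\widetilde B$ is obtained by averaging the projections onto the top eigenvectors of the local plug-in estimates of $\Omega_j$, then $E\,\mathrm{dist}(\widetilde B,B)\ge cp/n$ for every $m$.*

A local sample size of order $p$ is necessary for any informative summary whose mean lies exactly in the central subspace.

**Proposition 2.** *Let $Y=\pm1$ with equal probabilities and $x\mid Y\sim\mathcal N(Y\Lambda^{-1}\beta,\Lambda^{-1})$, so that the central subspace is $\mathrm{span}(\beta)$. Let $T\in\mathbb R^p$ be a possibly randomized statistic of $n\le p-2$ observations. If $T$ is integrable and $ET\in\mathrm{span}(\beta)$ on a nonempty open set of parameters $(\beta,\Lambda)$, then $ET=0$ on that set.*

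## 4 Some Useful Lemmas

We use three standard tools. See Vershynin (2018, Chapters 2 and 4) for (F1) and (F2), and Pinelis (1994, Theorem 3.3) for (F3).

**(F1)** For real random variables, $\|XY\|_{\psi_1}\le C\|X\|_{\psi_2}\|Y\|_{\psi_2}$ and $\|(\sum X_i^2)^{1/2}\|_{\psi_a}^2\le C\sum\|X_i\|_{\psi_a}^2$. If the $X_i$ are independent and centered, then $\|\sum X_i\|_{\psi_2}^2\le C\sum\|X_i\|_{\psi_2}^2$.

**(F2)** There is a set of at most $9^p$ unit vectors such that every real $p\times p$ matrix satisfies $\|M\|\le2\max u^{\top}Mu'$, with $u,u'$ ranging over that set.

**(F3)** Let $D_i$ be martingale differences in a Hilbert space, with $\sum_iE_{i-1}|D_i|^q\le q!\sigma^2b^{q-2}/2$ almost surely for all integers $q\ge2$. Then
$$\mathrm{pr}\Big(\Big|\sum_iD_i\Big|\ge s\Big)\le2\exp\{-s^2/(2\sigma^2+2bs)\}.$$
Hence $\|\sum D_i\|_{\psi_1}\le C(\sigma+b)$. For independent centered terms, this gives $\|\sum D_i\|_{\psi_1}^2\le C\sum\|D_i\|_{\psi_1}^2$. For $r$ such terms bounded by $b$, it gives $\|\sum D_i\|_{\psi_2}\le Cbr^{1/2}$.

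The first lemma explains the weights.

**Lemma 1.** *Let $\widehat\theta=\Gamma^{-1}\sum_{i\le\ell}w_i\theta_i$, and let $f$ be an $a$-linear map with $a\le\ell$. The expectation of $f[\widehat\theta,\dots,\widehat\theta]$ over $(w,\Gamma)$ is the average of $f[\theta_{i_1},\dots,\theta_{i_a}]$ over distinct indices. In particular, suppose the $\theta_i$ are i.i.d., independent of $(w,\Gamma)$, and have all moments. Then $Ef(\widehat\theta)=f(E\theta_1)$ for every polynomial $f$ of degree at most $\ell$.*

**Proof of Lemma 1:** Direct integration gives $Ew_i=1$ and $Ew_i^k=0$ for $k\ge2$. Every term with a repeated index therefore vanishes in expectation. There are $\ell!/(\ell-a)!$ remaining terms, and $E\Gamma^{-a}=(\ell-a)!/\ell!$. □

**Lemma 2.** *Let $L^{-1}I\preceq\Sigma\preceq LI$ and $K\ge Cp$. If $S$ is complex and $\|S-\Sigma\|\le1/(2L)$, then $\|S^{-1}\|\le2L$ and*
$$\Phi(S)=\kappa(S)S^{-1},\qquad |\kappa(S)-1|\le e^{-cK}\le1/2,$$
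*for a scalar $\kappa(S)$. For arbitrary $S$ and $G$, $|\Phi(S)G|\le\{2(1+\|S\|+|G|)\}^{K+p}$.*

**Proof of Lemma 2:** The bound on $S^{-1}$ is immediate. Put $\delta=1/(4L^2)$, so that $\|I-S/L\|\le1-2\delta$. On the disc $|t|\le(1-\delta)^{-1}$, the eigenvalues of $t(I-S/L)$ have modulus at most $1-\delta$. The generating function is thus bounded there by $\delta^{-p}$, and Cauchy's estimate gives $|q_a(S)|\le\delta^{-p}(1-\delta)^a$.

We have $\kappa(S)=\det(S/L)\sum_{a\le K}q_a(S)$, and the full series sums to $1/\det(S/L)$. Hence
$$|\kappa(S)-1|\le(2/\delta)^p\delta^{-1}e^{-\delta K},$$
which proves the first claim.

In general, $\sum_{a\le K}q_a(S)$ is a sum of $\binom{K+p}p\le2^{K+p}$ monomials of degree at most $K$ in the eigenvalues of $I-S/L$. Together with $\|\mathrm{adj}(S)\|\le\|S\|^{p-1}$, this proves the last claim. □

Next we describe the local summary, dropping the index $j$.

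**Lemma 3.** *Assume (C2), fix $g$ with $|g|\le1$, and let $\Theta=\Sigma^{-1}\mathrm{cov}\{x,g(Y)\}$. If $c_0$ is a sufficiently small constant and $n\ge Cp$, then*
$$\widehat\Theta=\kappa\Theta+\Xi+R,$$
*where $\kappa\in[1/2,3/2]$ is nonrandom, $E\Xi=ER=0$, and, for every unit vector $u$,*
$$|\kappa\Theta+\Xi|\le C,\qquad \|\Xi^{\top}u\|_{\psi_2}\le Cn^{-1/2},\qquad E|R|^2\le Ce^{-cn}.$$
*The constants do not depend on the dimension of $g$.*

**Proof of Lemma 3:** First, $|\Sigma\Theta|^2\le L\,E|g(Y)|^2\le L$, so $|\Theta|\le C$. We take $c_0\le1/16$, and $n/p$ large enough that Lemma 2 applies and $p\le K$. Lemmas 1 and 2 give $E\{\Phi(S)G\}=\kappa\Theta$ with $\kappa=\kappa(\Sigma)$.

*The remainder.* Put $\overline S=\Gamma S/\ell$, $\overline G=\Gamma G/\ell$ and $\nu=\|\ell^{-1}\sum z_iz_i^{\top}\|$. Then
$$\|\overline S\|\le2\nu,\qquad |\overline G|\le(8\nu)^{1/2},\qquad |z_i|^2\le\ell\nu.$$
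By (F2) and (F3), $\mathrm{pr}\{\nu>C(1+t/\ell)\}\le e^{-t}$ for $t\ge0$. The same tools, applied to real and imaginary parts, show that
$$\mathcal E_0=\{\|\overline S-\Sigma\|\le1/(4L),\ \nu\le C\}$$
has probability at least $1-Ce^{-c\ell}$. By concentration of $\Gamma/\ell$, so does $\mathcal E=\mathcal E_0\cap\{\|S-\Sigma\|\le1/(2L)\}$.

For integers $q\le\ell/2$, we have $E\nu^q\le C^q$ and $E(\ell/\Gamma)^q\le2^q$. Since $4(K+p)\le\ell/2$, Lemma 2 yields $E|\Phi(S)G|^4\le C^{K+p}$. None of the constants in these bounds depends on $c_0$.

Let $U=\overline S^{-1}\overline G$ on $\mathcal E_0$ and $U=0$ otherwise, so that $|U|\le C$. On $\mathcal E$, $\Phi(S)G=\kappa(S)U$. Using the Cauchy–Schwarz inequality off $\mathcal E$, we get
$$E|\Phi(S)G-U|^2\le Ce^{-cK}+C^{K+p}e^{-c\ell}.$$
As $K+p\le2c_0\ell$, fixing $c_0$ small makes this at most $Ce^{-cn}$. Set $\Xi=\mathrm{Re}(U-EU)$ and $R=\widehat\Theta-\kappa\Theta-\Xi$. Then $R$ is the centered real part of $\Phi(S)G-U$, and every claim follows except the $\psi_2$ bound.

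*The directional bound.* Define $\overline S_i$, $\mathcal E_i$ and $U_i$ like $\overline S$, $\mathcal E_0$ and $U$, with the $i$th summand deleted from each sum. Again $\mathrm{pr}(\mathcal E_i^c)\le Ce^{-c\ell}$. On $\mathcal E_0\cap\mathcal E_i$,
$$U-U_i=\frac{w_i}\ell\Big(1-\frac{w_i}\ell z_i^{\top}\overline S^{-1}z_i\Big)\overline S_i^{-1}z_i\,(v_i-U_i^{\top}z_i)^{\top},$$
and the scalar in large parentheses is bounded by $C$.

Write $(U-U_i)^{\top}u=\delta_i+\eta_i$, where $\delta_i$ is the part on $\mathcal E_0\cap\mathcal E_i$. Then $E|\eta_i|\le Ce^{-c\ell}$ and
$$|\delta_i|\le C\ell^{-1}|u^{\top}\overline S_i^{-1}z_i|\,(1+|U_i^{\top}z_i|)\,1_{\mathcal E_i}.$$
Given all triples $(z_k,v_k,w_k)$ with $k\ne i$, the right side has $\psi_1$ norm at most $C/\ell$ by (F1).

Let $E_i$ denote conditioning on the first $i$ triples. Since $(E_i-E_{i-1})U_i=0$,
$$(U-EU)^{\top}u=\sum_i(E_i-E_{i-1})\delta_i+\sum_i(E_i-E_{i-1})\eta_i.$$
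Apply (F3) with $\sigma^2,b\le C/\ell$ to the first sum, and Markov's inequality to the second. For $\ell^{-1/2}\le s\le C$,
$$\mathrm{pr}\{|(U-EU)^{\top}u|>2s\}\le2e^{-c\ell s^2}+C\ell^{3/2}e^{-c\ell}\le Ce^{-c'\ell s^2}.$$
For larger $s$ the probability is zero, because $U$ is bounded. □

The next lemma shows that Step 1 preserves each eigenvalue up to a constant. Let $\Theta_j=\Sigma_j^{-1}\mathrm{cov}\{x_j,g_j(Y_j)\}$, computed with $g_j$ held fixed.

**Lemma 4.** *Assume (C1)–(C3) and $n\ge Cp$. For each $k\le d$, the $k$th eigenvalue of $m^{-1}\sum_j\Theta_j\Theta_j^{\top}$ is at least $c\lambda_k$, except with probability at most $C\exp\{-c(N\lambda_k/p)^{1/2}\}$.*

**Proof of Lemma 4:** For sliced inverse regression, $\Theta_j\Theta_j^{\top}\succeq\Omega_j/L$, and the claim is immediate. For cumulative slicing, we may assume $N\lambda_k\ge p$. Write $\phi_j$ and $V_j$ for the quantities of Step 1 at node $j$, and put
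$$\Psi_j=\Sigma_j^{-1}\mathrm{cov}\{x_j,\phi_j(Y_j)\},\qquad \Pi_j=V_jV_j^{\top},$$
$$\widetilde\Omega=m^{-1}\sum_j\Psi_j\Psi_j^{\top},\qquad W=(\overline\Omega+\lambda_kI)^{1/2}.$$

*Step 1(a).* The matrix $\widetilde\Omega$ has mean $\overline\Omega$. It is an average of $m\ell$ independent matrices $\beta\beta^{\top}$ with $\beta\in\mathrm{span}(B)$ and $|\beta|\le C$. The summands of $W^{-1}\widetilde\Omega W^{-1}$ therefore have norms at most $C/(N\lambda_k)$. Their expected norms add up to $\mathrm{tr}(W^{-1}\overline\Omega W^{-1})\le d$. By (F3),
$$\|W^{-1}(\widetilde\Omega-\overline\Omega)W^{-1}\|_{\psi_1}\le C\{p/(N\lambda_k)\}^{1/2}. \tag{4.1}$$
From now on, condition on thresholds for which the matrix in (4.1) has Frobenius norm at most $1/8$. Since $\mathrm{rank}(\widetilde\Omega)\le d$, we then have $\sum_j|W^{-1}\Psi_j|^2\le2md$.

*Step 1(b).* Let $\widehat C_j$ be the matrix decomposed in this step. Its mean $\Sigma_j\Psi_j$ has rank at most $d$. By optimality of the truncated singular value decomposition,
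$$|\Sigma_j\Psi_j(I-\Pi_j)|\le2|\widehat C_j-\Sigma_j\Psi_j|.$$
Each of the $p\ell$ entries of the last difference has $\psi_2$ norm at most $C/\ell$. By (F1),
$$\|\Psi_j(I-\Pi_j)\|_{\psi_2}\le C(p/n)^{1/2}. \tag{4.2}$$

*Step 1(c).* For a standard normal vector $\xi$, the values of $\xi^{\top}\phi_j(y)$ are partial sums of a random walk with terminal variance one. Doob's inequality gives $E\sup_y|\xi^{\top}\phi_j(y)|^2\le4$. By conditional Jensen's inequality, the bound persists when $\xi$ is replaced by $(I-\Pi_j)\xi$. Thus each draw is discarded with probability at most $1/25$.

Given $\Pi_j$, the original draws yield centered normal vectors $y_{js}=W^{-1}\Psi_j\xi_s$ with covariance $J_j=W^{-1}\Psi_j(I-\Pi_j)\Psi_j^{\top}W^{-1}$. Let $X_{js}=y_{js}y_{js}^{\top}$ if the draw is kept and $|y_{js}|^2\le25\,\mathrm{tr}J_j$. Let $X_{js}=0$ otherwise, which has probability at most $2/25$. The Cauchy–Schwarz inequality and the normal fourth moment give
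$$E(X_{js}\mid\Pi_j)\succeq\{1-(6/25)^{1/2}\}J_j\succeq J_j/2.$$

Put $D_j=d^{-1}\sum_s\{X_{js}-E(X_{js}\mid\Pi_j)\}$. Given $\Pi_j$, its $\psi_2$ norm is at most $Cd^{-1/2}\mathrm{tr}J_j$ by (F3). Moreover,
$$\mathrm{tr}J_j\le\lambda_k^{-1/2}|W^{-1}\Psi_j|\,|\Psi_j(I-\Pi_j)|.$$
By (4.2), $\|D_j\|_{\psi_1}\le C|W^{-1}\Psi_j|\{p/(dn\lambda_k)\}^{1/2}$. Another application of (F3) gives
$$\Big\|m^{-1}\sum_jD_j\Big\|_{\psi_1}\le C\{p/(N\lambda_k)\}^{1/2}. \tag{4.3}$$

If the matrix in (4.3) has norm at most $1/16$, then
$$\frac{101}m\sum_j\Theta_j\Theta_j^{\top}\succeq\frac{\widetilde\Omega}2-\frac{W^2}{16}\succeq\frac{\overline\Omega}2-\frac{W^2}8.$$
The $k$th eigenvalue of the right side is $\lambda_k/4$. The probability bound follows from (4.1) and (4.3). □

The last lemma is a relative perturbation bound, of the kind studied by Jirak and Wahl (2020). Write $P_\perp=I-BB^{\top}$.

**Lemma 5.** *Let $A\succeq0$ satisfy $P_\perp A=0$ and have $k$th eigenvalue $\alpha>0$. Put $W=(A+\alpha I)^{1/2}$. If $\widehat B_k$ contains the top $k$ eigenvectors of a symmetric matrix $\widehat T$, then*
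$$\|P_\perp\widehat B_k\|\le4\epsilon,\qquad\text{where }\epsilon=\|W^{-1}(\widehat T-A)W^{-1}\|.$$

**Proof of Lemma 5:** We may assume $\epsilon\le1/4$, so that $\widehat T\succeq\frac34W^2-\alpha I$. The diagonal matrix $\widehat\Lambda$ of the top $k$ eigenvalues then satisfies
$$\widehat\Lambda\succeq\alpha I/2,\qquad \tfrac34\widehat B_k^{\top}W^2\widehat B_k\preceq\widehat\Lambda+\alpha I\preceq3\widehat\Lambda.$$
Hence $\|W\widehat B_k\widehat\Lambda^{-1}\|\le2(2/\alpha)^{1/2}$. The claim follows from $P_\perp\widehat B_k=P_\perp(\widehat T-A)\widehat B_k\widehat\Lambda^{-1}$ and $P_\perp W=\alpha^{1/2}P_\perp$. □

## 5 Proof of Theorem 1

Condition on $g_1,\dots,g_m$. The $2m$ local summaries are then independent, and Lemma 3 applies to each. Define
$$A=m^{-1}\sum_j\kappa_j^2\Theta_j\Theta_j^{\top},\qquad T_j^0=(\kappa_j\Theta_j+\Xi_j)(\kappa_j\Theta_j+\Xi_j')^{\top}.$$
Then $P_\perp A=0$ and $m^{-1}\sum_jET_j^0=A$. Choose $C_0$ so that $|T_j^0|\le C_0/2\le\tau/2$.

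*Remainders and truncation.* Let $Q_j=T_j-T_j^0$ and $\widetilde Q_j=\widetilde T_j-T_j^0$. By Lemma 3 and independence, $EQ_j=0$ and $E|Q_j|^2\le Ce^{-cn}$. Therefore
$$|E\widetilde Q_j|\le E(|T_j|-\tau)_+\le E(|Q_j|-\tau/2)_+\le\frac{E|Q_j|^2}{2\tau}\le\frac C{nm^{1/2}}.$$

Truncation is the projection onto a ball containing $T_j^0$, so $|\widetilde Q_j|\le\min(|Q_j|,2\tau)$. Using $e^{-cn}\le q!(cn)^{-q}$, we get
$$E|\widetilde Q_j|^q\le Cq!\,n^{-2}(C\tau/n)^{q-2},\qquad q\ge2.$$
Thus (F3) applies to the centered $\widetilde Q_j$ with $\sigma+b\le Cm^{1/2}/n$. It follows that
$$\Big\|m^{-1}\sum_j\widetilde Q_j\Big\|_{\psi_1}\le\frac C{nm^{1/2}}. \tag{5.1}$$

*The main term.* Fix $k$, and let $\alpha$ be the $k$th eigenvalue of $A$. Suppose $\alpha>0$ and $\rho(\alpha)<1$, and put $W=(A+\alpha I)^{1/2}$. For unit vectors $u,u'$, let $a=W^{-1}u$ and $b=W^{-1}u'$. Then $|a|^2\le1/\alpha$ and $m^{-1}\sum_j\kappa_j^2|\Theta_j^{\top}a|^2\le1$, and likewise for $b$. Expand
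$$a^{\top}(T_j^0-ET_j^0)b=\kappa_j\langle\Theta_j^{\top}a,\Xi_j'^{\top}b\rangle+\kappa_j\langle\Xi_j^{\top}a,\Theta_j^{\top}b\rangle+\langle\Xi_j^{\top}a,\Xi_j'^{\top}b\rangle.$$

By (F1), the average over $j$ of each of the first two terms has $\psi_2$ norm at most $C(N\alpha)^{-1/2}$. The third terms are independent and centered, with $\psi_1$ norms at most $C/(n\alpha)$. With probability at least $1-6e^{-s}$, the whole average is therefore bounded by
$$C\Big\{\Big(\frac s{N\alpha}\Big)^{1/2}+\Big(\frac s{Nn\alpha^2}\Big)^{1/2}+\frac s{N\alpha}\Big\}.$$
Take $s=6pt$ with $t\ge1$ and apply (F2). With probability at least $1-6e^{-t}$,
$$\Big\|W^{-1}\Big(m^{-1}\sum_jT_j^0-A\Big)W^{-1}\Big\|\le Ct\rho(\alpha).$$

After multiplication by $W^{-1}$ on both sides, (5.1) contributes at most $C/(\alpha nm^{1/2})\le C\rho(\alpha)$ in $\psi_1$ norm. Symmetrization does not increase these norms. Lemma 5 now shows that $X_k=\|P_\perp\widehat B_k\|$ has conditional $\psi_1$ norm at most $C\rho(\alpha)$. Since $X_k\le1$, this also holds when $\rho(\alpha)=1$.

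*Removing the conditioning.* By Lemma 4 and $\kappa_j\ge1/2$, the event $\{\alpha<c\lambda_k\}$ has probability at most $C\exp\{-c(N\lambda_k/p)^{1/2}\}$. Its indicator therefore has $\psi_1$ norm at most $C\rho(\lambda_k)$. Off this event, $\rho(\alpha)\le C\rho(\lambda_k)$. Hence $\|X_k\|_{\psi_1}\le C\rho(\lambda_k)$ unconditionally. Finally,
$$\|\widehat B\widehat B^{\top}-BB^{\top}\|=X_d,\qquad \mathrm{dist}^2(\widehat B,B)=2|P_\perp\widehat B|^2\le2\sum_kX_k^2.$$
Both claims follow, using (F1) for the sum. □

## 6 Proof of Theorem 2

We use Assouad's method. As in Niu et al. (2024) and Cai et al. (2026), the second term of $\rho$ comes from randomizing the local coefficients.

*The models.* Let $Y_j=\pm1$ with equal probabilities, relabeled if necessary so that the two values fall in different slices. Let $x_j\mid Y_j\sim\mathcal N(Y_j\mu_j,I)$. If $|\mu_j|\le1$, then (1.1), (C1) and (C2) hold with $B_j=\mu_j$. We have $\Sigma_j=I+\mu_j\mu_j^{\top}$, and $M_j$ equals $\mu_j\mu_j^{\top}$ or $\mu_j\mu_j^{\top}/8$ for the two methods. Hence $\Omega_j\succeq\mu_j\mu_j^{\top}/32$.

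*The prior.* Let $\Delta\in\mathbb R^{(p-d)\times d}$ have independent entries $\Delta_{lk}=\pm\delta_k$, with equally likely signs. Here $\delta_k=\gamma p^{-1/2}\rho(\lambda_k)$, and $\gamma\le1$ is a small absolute constant. Set
$$J_\Delta=\begin{pmatrix}I_d\\ \Delta\end{pmatrix},\qquad \mu_j=8J_\Delta\,\mathrm{diag}(\lambda_1,\dots,\lambda_d)^{1/2}s_j.$$
For a large absolute constant $C_1$, choose $s_j\in\mathbb R^d$ as follows.

- If $m\ge C_1d$, the $s_{jk}$ are independent random signs.
- If $d\le m<C_1d$, then $s_{jk}=2^{1/2}\cos\{\pi(k-1)(2j-1)/(2m)\}$. In this case $m^{-1}\sum_js_js_j^{\top}=\mathrm{diag}(2,1,\dots,1)$.

By (F2) and (F3), the event
$$\mathcal G=\Big\{\|\Delta\|\le1,\ \ m^{-1}\sum_js_js_j^{\top}\succeq I/2\Big\}$$
has probability at least $7/8$. On $\mathcal G$, we have $|\mu_j|^2\le256\sum_k\lambda_k\le1$ and $\overline\Omega\succeq J_\Delta\mathrm{diag}(\lambda_1,\dots,\lambda_d)J_\Delta^{\top}$. The model then belongs to $\mathcal P$, with $\mathrm{span}(B)=\mathrm{span}(J_\Delta)$.

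*Testing one sign.* Fix $(l,k)$. Reveal all other entries of $\Delta$ and all $s_{jk'}$ with $k'\ne k$. At each node, $n^{-1/2}\sum_iY^{(i)}x^{(i)}$ is sufficient. After subtracting known terms, its law is $\mathcal N(s_{jk}\theta_\pm,I)$, according to the sign of $\Delta_{lk}$, where
$$|\theta_+|^2=|\theta_-|^2\le128n\lambda_k,\qquad |\theta_+-\theta_-|^2=256n\lambda_k\delta_k^2.$$

Suppose first that $s_{jk}$ is random. The two mixture densities relative to $\mathcal N(0,I)$ are $e^{-|\theta_\pm|^2/2}\cosh(\theta_\pm^{\top}z)$. Their Kullback–Leibler divergence is $f(|\theta_+|^2)-f(\theta_+^{\top}\theta_-)$, where $f(a)=E\log\cosh(a+|\theta_+|Z)$ and $Z$ is standard normal.

Since $f'(0)=0$, $|f'|\le1$ and $0\le f''\le1$, this divergence is at most $\frac12|\theta_+-\theta_-|^2\min(1,|\theta_+|^2)$. The total over the nodes is at most
$$CN\lambda_k\min(1,n\lambda_k)\delta_k^2\le C\gamma^2.$$

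If $s_{jk}$ is deterministic, the total divergence is at most $CN\lambda_k\delta_k^2$. With $y=p/(N\lambda_k)$, we have $\rho^2(\lambda_k)=\min(1,y+y^2m/p)\le(1+C_1)y$. The total is again at most $C\gamma^2$.

For small $\gamma$, Pinsker's inequality shows that every estimate of $\Delta_{lk}$ is wrong with probability at least $1/4$. With probability at least $1/8$, it is wrong and $\mathcal G$ holds.

*From signs to subspaces.* Let $P_\Delta$ be the projection onto $\mathrm{span}(J_\Delta)$. Among the sign patterns with norm at most one, let $\widehat\Delta$ minimize $|P_{\widehat\Delta}-\widetilde B\widetilde B^{\top}|$. The identity
$$\Delta-\widehat\Delta=(-\widehat\Delta,\ I)(P_\Delta-P_{\widehat\Delta})J_\Delta$$
gives $|\Delta-\widehat\Delta|\le4\,\mathrm{dist}(\widetilde B,B)$ on $\mathcal G$. Therefore
$$16\sup_{\mathcal P}E\,\mathrm{dist}^2(\widetilde B,B)\ge\frac{p-d}8\sum_k4\delta_k^2\ge\frac{\gamma^2}4\sum_k\rho^2(\lambda_k).$$

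For the second claim, define $\widehat\Delta$ with the spectral norm instead. Then bound $\|\Delta-\widehat\Delta\|$ below by the length of its last column. □

## 7 Proof of Theorem 3

Fix a node and condition on its transformation. Put $\theta=(\Sigma,\Sigma\Theta)$, $D_i=(z_iz_i^{\top},z_iv_i^{\top})-\theta$ and $f(S,G)=\Phi(S)G$. Expand
$$f(\theta+D)=\sum_{a=0}^{K+p}f_a[D,\dots,D]$$
with symmetric multilinear maps $f_a$. By Lemma 1 and multilinearity, the modified summary $\check\Theta$ is the sum over $a$ of the averages of $f_a[D_{i_1},\dots,D_{i_a}]$ over distinct indices. Terms with different index sets are orthogonal. Thus $E\check\Theta=\kappa\Theta$ and
$$E|\check\Theta-\kappa\Theta|^2=\sum_{a=1}^{K+p}\binom\ell a^{-1}E|f_a[D_1,\dots,D_a]|^2. \tag{7.1}$$

The expectations on the right depend only on the covariance of $D_1$. Let $Z$ be a centered normal vector with that covariance. Then $a!\,E|f_a[D_1,\dots,D_a]|^2$ is the squared $L_2$ norm of the degree-$a$ Hermite component of $f_a[Z,\dots,Z]$. It is therefore at most $E|f_a[Z,\dots,Z]|^2$.

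Write $\|(S,G)\|_\circ=\|S\|+|G|$. By Lemma 2, $|f|\le C$ on the complex ball of radius $1/(2L)$ about $\theta$ in this norm. Cauchy's estimate gives $|f_a[Z,\dots,Z]|\le C(2L\|Z\|_\circ)^a$.

The moment assumption implies $\mathrm{var}(u^{\top}z_1z_1^{\top}u')\le C$ for unit vectors $u,u'$, and $\mathrm{var}(z_1^{\top}Mv_1)\le C|M|^2$. Hence $E\|Z\|_\circ^{2a}\le\{C(p+a)\}^a$, by (F2) and Gaussian concentration. Since $a!\binom\ell a\ge(\ell/2)^a$, the sum (7.1) is at most
$$C\sum_{a=1}^{K+p}\{C(p+a)/\ell\}^a\le Cp/n,$$
provided $c_0$ is small enough that each base is at most $1/2$.

With $A$ as in Section 5, independence now gives $E|\widehat T-A|^2\le Cp/N$. By Yu et al. (2015, Theorem 2),
$$\mathrm{dist}(\widehat B,B)\le2^{3/2}|\widehat T-A|/\alpha,$$
where $\alpha$ is the $d$th eigenvalue of $A$.

The proof of Lemma 4 uses sub-Gaussianity only in (4.2). With second moments alone, (4.2) holds in $L_2$, and so does (4.3) by adding variances. Chebyshev's inequality gives $\mathrm{pr}(\alpha<c\lambda_d)\le Cp/(N\lambda_d)$. On that event we use $\mathrm{dist}^2(\widehat B,B)\le2d\le C/\lambda_d$. Adding the two contributions proves the theorem. □

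## 8 Proof of Proposition 1

Let $X_1,X_2,\varepsilon_3,\dots,\varepsilon_p$ be independent standard normal variables. Set $x=(X_1,\dots,X_p)^{\top}$ and
$$Y=\mathrm{sign}(X_1),\qquad X_k=\{1+\mathrm{sign}(X_1X_2)/2\}^{1/2}\varepsilon_k,\quad k\ge3.$$
The conditions hold with $\Sigma=I$ and $B=(1,0,\dots,0)^{\top}$, and $\lambda_1$ is an absolute constant. Because $Y$ is binary, the local eigenvector $\widehat b$ for either method is the normalized least squares slope.

Put $\beta=(2/\pi)^{1/2}$, $e=Y-\beta X_1$ and $\widetilde x=(1,x^{\top})^{\top}$, with coordinates indexed from zero. Let $D$ and $\eta$ be the local sample means of $\widetilde x\widetilde x^{\top}-I$ and $\widetilde xe$. Both are centered. By (F2) and (F3), $r=\|D\|+|\eta|$ satisfies $Er^3\le C(p/n)^{3/2}$.

The least squares error is $(I+D)^{-1}\eta$, so
$$\widehat b_1\widehat b_2=\beta^{-1}\{\eta_2-(D\eta)_2\}-\beta^{-2}\eta_1\eta_2+O(r^3).$$
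This holds with an absolute constant, by Taylor expansion for small $r$ and by boundedness of the left side otherwise. Direct calculation gives $E\eta_1\eta_2=0$ and
$$E(D\eta)_2=n^{-1}E(X_2|\widetilde x|^2e)=(p-2)\beta(1-\beta^2)/(2n).$$
Thus $|E\widehat b_1\widehat b_2|\ge cp/n$ when $n\ge Cp$.

Let $\overline P$ be the average of the local projections. It has spectral norm at most one and commutes with $\widetilde B\widetilde B^{\top}$. Hence
$$|\overline P_{21}|\le\|P_\perp\overline PBB^{\top}\|\le2\,\mathrm{dist}(\widetilde B,B).$$
Since $E\overline P_{21}=E\widehat b_1\widehat b_2$, the claim follows. □

## 9 Proof of Proposition 2

Average out any randomization. Put $s=\sum_iY^{(i)}x^{(i)}$ and $S=\sum_ix^{(i)}x^{(i)\top}$. The density of the sample is proportional to
$$\chi(s,S)=\exp\{\beta^{\top}s-\mathrm{tr}(\Lambda S)/2\},$$
so $(s,S)$ is complete and sufficient. With $\partial_a=\partial/\partial s_a$, the hypothesis $ET\in\mathrm{span}(\beta)$ implies
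$$\int(T_b\,\partial_a\chi-T_a\,\partial_b\chi)=0\qquad\text{for all }a,b,$$
where the integral is over the sample space. Differentiating in $(\beta,\Lambda)$ shows that the identity persists when $\chi$ is multiplied by any polynomial in $(s,S)$.

Almost surely $S$ has exactly $n$ positive eigenvalues $\sigma_1,\dots,\sigma_n$. Let $Q=\prod_i(\sigma_iI-S)$. The elementary symmetric functions of the $\sigma_i$ are, up to sign, coefficients of the characteristic polynomial. Thus $Q$ is given by a polynomial in the entries of $S$. It is a positive multiple of the projection onto the null space of $S$, and so $Qs=0$.

Apply the identity to $(Qs)_a\chi$ and sum over $a$. This gives $E[\{\mathrm{tr}(Q)I-Q\}T]=0$. By completeness,
$$\{\mathrm{tr}(Q)I-Q\}E(T\mid s,S)=0$$
almost surely. The matrix in braces is invertible because $p-n\ge2$. Hence $ET=0$. □
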